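\documentclass[11pt,onecolumn]{IEEEtran}
\usepackage{amsfonts,amsmath,amssymb,cite}
\def\R{{\mathbb{R}}}
\def\yInit{\hat{x}_{\rm init}}
\newcommand{\gm}[1]{\langle #1 \rangle}
\newtheorem{thm}{Theorem}

\begin{document}
\title{Short Proofs for Concentric Permutation Source Codes}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A concentric permutation code is a vector quantizer whose codebook is a union
of permutation codes. Nguyen, Varshney, and Goyal showed that when these
subcodes share a composition with $K$ parts, optimal design is equivalent to
the design of a $K$-dimensional vector quantizer. We prove this from the
Pythagorean theorem and the centroid condition, for any source with a density
and a finite second moment. The proof needs no calculation, and it accounts for
the ordering constraint on the initial codewords. We also shorten the proofs of
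the same authors' two rate allocations for shape--gain quantization of a
Gaussian source, keeping their high-resolution model of the shape codebooks and
their rate accounting. Each allocation is the equality case of one convexity
inequality.
\end{abstract}

\section{Introduction}
The codebook of a permutation source code~\cite{Dunn1965,BergerJW1972}
consists of the rearrangements of one \emph{initial codeword}, and a nearest
codeword is found by sorting. The multiplicities of the entries of the initial
codeword, called its \emph{composition}, fix the rate. Taking several initial
codewords, as proposed by Lu \emph{et al.}~\cite{LuCG1986}, spreads the
codebook over concentric spheres while still requiring only one sort.

The design of such codes was studied by Nguyen, Varshney, and
Goyal~\cite{NguyenVG2010}; see also~\cite{NguyenISIT2009,Nguyen2009}. Their main
theorem~\cite[Thm.~1]{NguyenVG2010} converts the optimization of $J$ initial
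codewords with a common $K$-part composition into the design of a $J$-point
vector quantizer (VQ) in $\R^K$. To guide the choice of unequal compositions,
they also found the best variable- and fixed-rate allocations for a
gain-dependent version of the wrapped spherical quantizer of Hamkins and
Zeger~\cite{HamkinsZ2002}. This paper gives simpler proofs of all three
theorems.

The proof of the main theorem in~\cite{NguyenVG2010}, the only one known to us,
expands the distortion in coordinates, completes $K$ squares, and regroups. It
is already brief, and we reach the same decomposition of the distortion. Our
simplification is that the change of variables in the theorem is an isometry,
so the decomposition is the Pythagorean theorem and nothing has to be computed.
We also settle a point that the earlier proof leaves implicit. The levels of an
initial codeword must decrease strictly, whereas the points of a VQ are
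unconstrained, so the two minimizations range over different sets.

The saving is larger for the variable-rate allocation. The derivation
in~\cite{NguyenVG2010} first distributes the shape rate over the spheres with a
Lagrange multiplier. It then invokes a second optimization, taken
from~\cite{HamkinsZ2002}, to divide the total rate between shape and gain. We
replace both stages by one use of the inequality of arithmetic and geometric
means. The fixed-rate allocation follows similarly from Jensen's inequality. In
both cases we keep the codebook sizes integral.

The tools are classical. The orthogonal decomposition is the split into within-
and between-group sums of squares from the analysis of variance, and the case
$J=1$ of the main theorem is due to Berger \emph{et al.}~\cite{BergerJW1972}.
The centroid condition is Lloyd's~\cite{Lloyd1982}. Allocating bits through
inequalities between means is a textbook
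method~\cite[Ch.~8]{GershoG1992}. In two dimensions, gain-dependent shape
codebooks are known as unrestricted polar quantizers, and their high-rate
allocations appear in~\cite{SwaszekK1986,VafinK2005}.

Section~\ref{sec:background} fixes notation and recalls two standard facts about
optimal quantizers. The main theorem is proved in Section~\ref{sec:common}.
Section~\ref{sec:alloc}, which is independent of that proof, treats the rate
allocations, and Section~\ref{sec:conclusions} concludes.

\section{Background}
\label{sec:background}
A source vector $X\in\R^n$ is reproduced by $\hat X$ with per-letter distortion
$D=n^{-1}E[\|X-\hat X\|^2]$. We write $\log$ for the binary logarithm and
$a\sim b$ for $a/b\to1$.

\subsection{Optimal Quantizers}
A codebook $\{y^1,\ldots,y^J\}$ is \emph{optimal} for a random vector $Y$ if it
minimizes $E[\min_j\|Y-y^j\|^2]$ among all choices of $J$ points. We use the
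following facts, the second only in Section~\ref{sec:alloc}.

\emph{Existence and centroid condition}~\cite[Thms.~4.1 and~4.12]{GrafL2000}:
If $Y$ has a finite second moment and infinite support, an optimal codebook
exists. Every optimal codebook has $J$ distinct points, its nearest-neighbor
cells have positive probability, and each point is the conditional mean of $Y$
on its cell.

\emph{Panter--Dite formula}~\cite[Thm.~6.2]{GrafL2000}:
If a scalar $Y$ has density $f$ and a finite moment of some order above two,
the mean-squared error of an optimal codebook is asymptotic to
$(\int f^{1/3})^3/(12J^2)$ as $J\to\infty$.

\subsection{Concentric Permutation Codes}
Fix positive integers $(n_1,\ldots,n_K)$ with sum $n$, and cut $\{1,\ldots,n\}$
into consecutive blocks $I_1,\ldots,I_K$ of these lengths. A Variant~I
\emph{concentric permutation code} (CPC) with this common composition has
initial codewords $\yInit^1,\ldots,\yInit^J$, where $\yInit^j$ takes the value
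$\mu^j_i$ throughout $I_i$ and
\begin{equation}
  \mu^j_1>\mu^j_2>\cdots>\mu^j_K,\qquad 1\le j\le J.
  \label{eq:order}
\end{equation}
Its codebook contains every permutation of every $\yInit^j$, and $\hat X$ is a
codeword nearest to $X$.

Let $\xi$ be $X$ sorted in decreasing order. By the rearrangement inequality, a
permutation of $\yInit^j$ is closest to $X$ when the two are ordered alike.
Hence
\begin{equation}
  nD=E\Big[\min_j\|\xi-\yInit^j\|^2\Big].
  \label{eq:sorted}
\end{equation}
In Variant~II, the levels are also required to be nonnegative and the codebook
is closed under sign changes. Then (\ref{eq:sorted}) holds with $\xi$ replaced
by the sorted vector of magnitudes $\eta$.

\section{Design with a Common Composition}
\label{sec:common}
Following~\cite{NguyenVG2010}, define the $K$-dimensional vectors
\[
  \mu^j=\big(\sqrt{n_i}\,\mu^j_i\big)_{i=1}^K
  \qquad\mbox{and}\qquad
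  \overline{\xi}=\Big(\frac{1}{\sqrt{n_i}}\sum_{\ell\in I_i}\xi_\ell\Big)_{i=1}^K .
\]
For an i.i.d.\ Gaussian source, the first assertion below
is~\cite[Thm.~1]{NguyenVG2010}.

\begin{thm}\label{thm:main}
Let $X$ have a density and a finite second moment. A Variant~I CPC has the
least distortion for its $J$ and its common composition exactly when
$\{\mu^1,\ldots,\mu^J\}$ is an optimal $J$-point codebook for
$\overline{\xi}$. Moreover, every optimal $J$-point codebook for
$\overline{\xi}$ comes from such a CPC.
\end{thm}

\begin{IEEEproof}
Let $U$ be the $n\times K$ matrix whose columns are the indicator vectors of
the blocks, scaled to unit length. The columns are orthonormal,
$\yInit^j=U\mu^j$, and $\overline{\xi}=U^T\xi$. Thus $U\overline{\xi}$ is the
orthogonal projection of $\xi$ onto the range of $U$, and the Pythagorean
theorem gives
\[
  \|\xi-\yInit^j\|^2=\|\xi-U\overline{\xi}\|^2+\|\overline{\xi}-\mu^j\|^2 .
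\]
The first term on the right involves no codeword. By (\ref{eq:sorted}),
minimizing $D$ is therefore the same as minimizing
$E[\min_j\|\overline{\xi}-\mu^j\|^2]$ subject to (\ref{eq:order}).

Since $X$ has a density, $\overline{\xi}$ has infinite support, and the block
averages $\overline{\xi}_i/\sqrt{n_i}$ almost surely decrease strictly in $i$.
Optimal codebooks for $\overline{\xi}$ exist and consist of conditional means of
$\overline{\xi}$, which inherit these strict inequalities. They all satisfy
(\ref{eq:order}), so the constrained and unconstrained problems have the same
minimizers.
\end{IEEEproof}

The same proof applies to Variant~II with $\eta$ in place of $\xi$. The block
averages of $\eta$ are almost surely positive, so their conditional means meet
the sign constraint as well.

\section{Rate Allocations}
\label{sec:alloc}
When the compositions may differ, the subcode sizes are chosen
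in~\cite{NguyenVG2010} by imitating an optimized shape--gain quantizer. We now
turn to the two theorems behind that choice. In this section $X$ has
i.i.d.\ $\mathcal{N}(0,\sigma^2)$ components, $n\ge2$, and $m=n-1$. The
geometric mean of a positive random variable $Y$ is written
$\gm{Y}=2^{E[\log Y]}$; it respects products and powers.

\subsection{The Shape--Gain Model}
The gain $g=\|X\|$ and the shape $S=X/g$ are independent, and $S$ is uniform on
the unit sphere. An optimal $J$-point quantizer maps $g$ to $\hat g$, which
equals $\hat g_j$ with probability $p_j$. The index $j$ selects a shape codebook
of $M_j$ unit vectors, that codebook maps $S$ to $\hat S$, and
$\hat X=\hat g\hat S$. By the centroid condition, $g-\hat g$ has mean zero given
$(\hat g,S)$. Hence $D=D_g+D_s$, where
\[
  D_g=n^{-1}E\big[(g-\hat g)^2\big],\qquad
  D_s=n^{-1}E\big[\hat g^2\|S-\hat S\|^2\big].
\]
The Panter--Dite formula, evaluated for the density of $g$, reads
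\begin{equation}
  \lim_{J\to\infty}J^2D_g=C_g,\qquad
  C_g=\sigma^2\,\frac{3^{n/2}\,\Gamma^3\big((n+2)/6\big)}{8n\,\Gamma(n/2)}.
  \label{eq:gain}
\end{equation}

The shape codebooks are made by wrapping scaled copies of a lattice
$\Lambda\subset\R^m$, with normalized second moment $G(\Lambda)$, onto the
sphere. Like~\cite{NguyenVG2010}, we take as given their high-resolution
description from~\cite{HamkinsZ2002}. As the lattice cell volume $V$ tends to
zero, the codebook has $M\sim S_n/V$ points and
$E[\|S-\hat S\|^2]\sim mG(\Lambda)V^{2/m}$, where $S_n=2\pi^{n/2}/\Gamma(n/2)$
is the area of the sphere. Define the coefficient $c$ of a shape codebook by
$n^{-1}E[\|S-\hat S\|^2]=cM^{-2/m}$. We use the description only in the
following form.
\begin{quote}
(W)\ \ As $M\to\infty$, the coefficient $c$ tends to
$C=(m/n)\,G(\Lambda)\,S_n^{2/m}$. As $t\to\infty$, the largest available size
not exceeding $t$ is asymptotic to $t$.
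\end{quote}
Codebooks of bounded size cannot have arbitrarily small distortion, so (W)
implies that all coefficients exceed some $c_0>0$.

From now on, $M$ and $c$ denote the random variables that equal $M_j$ and $c_j$
when $\hat g=\hat g_j$. Then, with no approximation,
\begin{equation}
  D_s=E[Z],\qquad Z=c\,\hat g^2M^{-2/m}.
  \label{eq:shape}
\end{equation}

\subsection{Variable-Rate Coding}
Here the shape rate is $R_s=n^{-1}E[\log M]$ and the gain rate is
$R_g=n^{-1}\log J$. The gain index thus has fixed length; this is the
accounting to which the constant $C_g$ of~\cite{NguyenVG2010} belongs. Since
$g^2/(2\sigma^2)$ is a gamma variable with parameter $n/2$, the mean of its
natural logarithm is the digamma value $\psi(n/2)$. Put
\[
  C_s=C\gm{g}^2=2\sigma^2e^{\psi(n/2)}\,C,\qquad
  A=\frac{n}{m^{m/n}}\,C_g^{1/n}C_s^{m/n},
\]
\[
  R_g^*=\frac{R}{n}-\frac{m}{2n^2}\log\frac{C_s}{mC_g},\qquad
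  R_s^*=R-R_g^* .
\]
These rates are equivalently described by
\begin{equation}
  C_g2^{-2nR_g^*}=\frac1n\,A2^{-2R},\qquad
  C_s2^{-2nR_s^*/m}=\frac mn\,A2^{-2R}.
  \label{eq:split}
\end{equation}
The next result is~\cite[Thm.~2]{NguyenVG2010}.

\begin{thm}\label{thm:var}
Assume (W), and let $D^*(R)$ be the infimum of $D$ over the shape--gain
quantizers above with $R_g+R_s\le R$. Then
\[
  \lim_{R\to\infty}D^*(R)\,2^{2R}=A,
\]
and the limit is attained by quantizers with $R_g=R_g^*-o(1)$ and
$R_s=R_s^*-o(1)$.
\end{thm}

\begin{IEEEproof}
Regard $D$ as an average of $J+1$ numbers, with weight $1/n$ for the gain and
weight $mp_j/n$ for the $j$th sphere. The inequality of arithmetic and geometric
means, together with $J\gm{M}=2^{n(R_g+R_s)}$, yields
\begin{align}
  D=\frac1n\,(nD_g)+\frac mn\,E\Big[\frac nm Z\Big]
   &\ge (nD_g)^{1/n}\Big(\frac nm\gm{Z}\Big)^{m/n}\nonumber\\
   &=\frac{n}{m^{m/n}}\,(J^2D_g)^{1/n}
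      \big(\gm{c}\gm{\hat g}^2\big)^{m/n}\,2^{-2(R_g+R_s)}.
  \label{eq:amgm}
\end{align}

For the lower bound, it is enough to consider a sequence of quantizers with
$D\to0$. Then $J\to\infty$, while $\hat g\to g>0$ and $Z\to0$ in probability.
Because $c\ge c_0$, this forces $M\to\infty$ in probability, and so
$\liminf\gm{c}\ge C$ by (W) and Fatou's lemma. Jensen's inequality and the
centroid condition give $\gm{\hat g}\ge\gm{g}$. Now (\ref{eq:gain}) and
(\ref{eq:amgm}) show that $\liminf D2^{2R}\ge A$.

For the upper bound, take $J=\lfloor2^{nR_g^*}\rfloor$ and $h=\hat g+J^{-1/2}$,
and let $M$ be the largest available size not exceeding
\[
  t=2^{nR_s^*}\big(h/\gm{h}\big)^m .
\]
By (\ref{eq:gain}),
\[
  E\big[|\ln h-\ln(g+J^{-1/2})|\big]\le J^{1/2}E\big[|\hat g-g|\big]=O(J^{-1/2}),
\]
so monotone convergence gives $\gm{h}\to\gm{g}$. As $2^{nR_s^*}$ is of order
$J^m$, the target $t$ is at least a constant times $J^{m/2}$ on every sphere.
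Thus $M\sim t$ and $c\to C$ uniformly over the spheres. Since
$\gm{t}=2^{nR_s^*}$, the two rates are at most $R_g^*$ and $R_s^*$ and within
$o(1)$ of them. Since $\hat g\le h$, (\ref{eq:shape}) gives
$D_s\le(1+o(1))\,C_s2^{-2nR_s^*/m}$. Adding $D_g\sim C_g2^{-2nR_g^*}$ and using
(\ref{eq:split}), we obtain $D\le(1+o(1))\,A2^{-2R}$.
\end{IEEEproof}

The analysis in~\cite{NguyenVG2010} allows real codebook sizes and replaces $c$,
$J^2D_g$, and $\gm{\hat g}$ by their limits. Under those conventions,
(\ref{eq:amgm}) and its equality case are the entire proof; the last two
paragraphs above serve only to justify the conventions. Equality holds when
$Z=mD_g$ on every sphere, that is, when each of the $m$ tangential directions
carries as much error as the radial one. This single condition gives both
$M_j\propto\hat g_j^{\,m}$ and the division (\ref{eq:split}) of the rate.

\subsection{Fixed-Rate Coding}
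Now $J$ is held fixed, and the rate constraint is $\sum_jM_j\le2^{nR}$. Put
\[
  B=\sum_{j=1}^J(p_j\hat g_j^2)^{m/(n+1)},\qquad
  q_j=B^{-1}(p_j\hat g_j^2)^{m/(n+1)} .
\]
The following is~\cite[Thm.~3]{NguyenVG2010}, stated for integer sizes.

\begin{thm}\label{thm:fixed}
Assume (W) and fix $J$. The least shape distortion at rate $R$ satisfies
\[
  \lim_{R\to\infty}D_s\,2^{2nR/m}=C\,B^{(n+1)/m}.
\]
A family of quantizers obeying the rate constraint attains this limit if and
only if $M_j\sim q_j2^{nR}$ for every $j$.
\end{thm}

\begin{IEEEproof}
Write $M_j=x_jq_j2^{nR}$. The constraint becomes $\sum_jq_jx_j\le1$, and since
$p_j\hat g_j^2=(Bq_j)^{1+2/m}$, (\ref{eq:shape}) becomes
\begin{equation}
  D_s\,2^{2nR/m}=B^{(n+1)/m}\sum_{j=1}^Jc_j\,q_j\,x_j^{-2/m}.
  \label{eq:fixed}
\end{equation}
Jensen's inequality gives $\sum_jq_jx_j^{-2/m}\ge1$, with equality only when
every $x_j=1$. The set of nonnegative $x$ satisfying the constraint is compact,
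so this sum tends to $1$ exactly when every $x_j\to1$. By (W), such sizes are
available. Finally, if either every $x_j\to1$ or (\ref{eq:fixed}) stays bounded,
then every $M_j\to\infty$ and hence every $c_j\to C$. Both assertions follow.
\end{IEEEproof}

With real sizes and $c_j=C$, as in~\cite{NguyenVG2010}, the same inequality
shows that $M_j=q_j2^{nR}$ is the unique optimum at every rate.

\section{Conclusions}
\label{sec:conclusions}
A common composition places all initial codewords in one $K$-dimensional
subspace. Optimal design is then quantization of the projection of the sorted
source onto that subspace, and the centroid condition supplies the required
ordering of the levels. Within the high-resolution model (W), each of the two
rate allocations is the equality case of one inequality between means. These
arguments do not address the conjectures of~\cite{NguyenVG2010} on the best
choice of composition.

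\end{document}
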